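# Sequential Random Sampling with Dice: Exact Samples in Linear Worst-Case Time and Constant Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A sequential sampling algorithm chooses $n$ of the $N$ records of a file uniformly at random and reports them in file order. Earlier methods that do this in $O(n)$ time and constant space assume exact real arithmetic, and most also contain a rejection loop. We show that neither is needed. Our Algorithm G uses only integer operations on words of $O(\log N)$ bits and rolls of fair dice with at most $N$ faces, each at unit cost. Its sample is exactly uniform, it stores $O(1)$ words, and it takes $O(n)$ time on every execution. The best earlier bound that we know of under these conditions is $O(\min\{N,n^2\})$. The algorithm follows a slightly wrong distribution and cancels all of its errors at a single, randomly chosen step. We also show that for $N\ge n^{1+\varepsilon}$, with $\varepsilon>0$ fixed, generating even one specified record of the sample exactly requires $\Omega(n)$ rolls in the worst case.

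## 1. INTRODUCTION

Suppose that $n$ records are to be drawn without replacement from a file of $N$ records, in the order in which they are stored, and that there is no room to keep the sample. The classical Algorithm S [9, 12] makes one random decision per record and takes $O(N)$ time. Vitter [19] gave four algorithms that generate the *skip* from one selected record to the next. The fastest, Algorithm D, takes $O(n)$ time on the average, which settled a problem of Knuth [13, exercise 3.4.2–8].

Algorithm D uses rejection, so its running time has no upper bound. It is also exact only if its uniform variates, logarithms, and exponentials have infinite precision. Two of the slower methods in [19], Algorithms S and C, have neither drawback. Both can be run with integers and fair dice, and both always finish on schedule, in $O(N)$ and $O(n^2)$ time respectively. This suggests a question that appears not to have been asked: *Can a constant-space method have the guarantees of Algorithm C and the speed of Algorithm D?*

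The closest earlier results remove the loop but keep the real numbers. The Hidden Shuffle method of Shekelyan and Cormode [17] has linear worst-case time, but it takes roots of real uniform variates. The skip has a beta-binomial distribution [18], and Greaves [11] recently gave a loop-free generator for that distribution, using exact transcendental functions; see also Devroye [7]. Rounding the real numbers in these methods destroys exactness. Raising the precision on demand, as in [3, 6], restores exactness but gives only expected time bounds. Recent work on saving random bits [2, 8] also concerns expected costs. Floyd's algorithm [1] needs just $n$ rolls, but it stores the sample, which must then be sorted.

Our main result is that the answer is yes. Algorithm G is exact, uses integer operations and dice with at most $N$ faces, stores $O(1)$ words, and always stops in $O(n)$ time. Table I compares it with the earlier methods.

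**TABLE I: Exact Sequential Sampling Algorithms**

| Algorithm | Arithmetic | Space (words) | Worst-case time |
|---|---|---|---|
| S | integer | $O(1)$ | $O(N)$ |
| C | integer | $O(1)$ | $O(n^2)$ |
| D | real, transcendental | $O(1)$ | unbounded; $O(n)$ on average |
| Hidden Shuffle; [11] with [18] | real, transcendental | $O(1)$ | $O(n)$ |
| F (fixed $\varepsilon>0$) | integer | $O(1+n^\varepsilon/\log N)$ | $O(n)$ |
| G | integer | $O(1)$ | $O(n)$ |

The bound cannot be obtained by making every skip fast: when $N\ge n^{1+\varepsilon}$, the first skip alone needs $\Omega(n)$ rolls in the worst case. Instead, we generate the skips from rounded probabilities. At one random step we draw two candidates and choose between them with a small bias. The choice costs $O(n)$ time, and on averaging over the position of that step, it cancels the errors of all the steps exactly.

The ingredients of this correction have precedents. Choosing between two independent candidates by their scores is the tournament sampling of [5]. Correcting a proposal without a loop is the idea of the acceptance-complement method [14], which [11] combines with unbiased estimates. Sampling one term of a telescoping sum is a standard way to remove bias from an estimator [16]. Stochastic rounding is known to preserve the expectation of a product [4]. We also reuse the unspent part of a uniform variate, as in [19, Section 5.3]. What we believe is new is their combination into a single correction that makes an entire sequential process exact.

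Section 2 describes the model. Section 3 presents the correction, Algorithm E. Section 4 applies it to obtain Algorithm F, which needs a small table, and Section 5 reduces the space to $O(1)$ words. Section 6 contains the main theorems and the lower bounds, and Section 7 lists open problems. Two numerical subroutines are given in the Appendix.

## 2. ALGORITHMS S AND C WITH DICE

Let $w=\lfloor\lg N\rfloor+1$, where $\lg=\log_2$. The machine performs addition, subtraction, multiplication, integer division, comparison, shifts, Boolean operations, and bit-length computation on $O(w)$-bit integers in constant time. (Bit length reduces to the other operations, given a few constants that depend on the word size [10].) Constant space means $O(w)$ bits. The output cannot be read back.

The only source of randomness is the *roll* $\mathit{RANDOM}(d)$, for $1\le d\le N$. It returns an independent uniform integer in $\{0,\dots,d-1\}$ in constant time. The roll $\mathit{RANDOM}(2^{w-1})$ supplies $w-1$ fair bits.

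It is convenient to number the records backwards, so that the last one has number 1. In *state* $(m,M)$, it remains to select $m$ of the records $M,M-1,\dots,1$. We write $x^{\underline m}=x(x-1)\cdots(x-m+1)$.

Algorithm S selects record $M$ if $\mathit{RANDOM}(M)<m$ and then moves to the next record. It finishes in $O(M)$ time. Algorithm C skips

$$\min_{0\le k<m}\mathit{RANDOM}(M-k)$$

records and selects the next one. This skip is at least $s$ with probability $(M-s)^{\underline m}/M^{\underline m}$, as required, and the algorithm finishes in $O(m^2)$ time.

We use both algorithms for small cases. In particular, we assume from now on that $N$ exceeds a suitable constant.

## 3. ALGORITHM E (CORRECTING ONE STEP)

In this section and the next we sample $n$ of $N_0$ records, where $N_0\le N$. Allowing $N_0<N$ lets us use the results as subroutines.

A *plan* reveals the sample in at most $T\le n$ steps. In state $(m,M)$, a step classifies the possible samples by an integer *outcome* $y$. A sample has outcome $y$ if it consists of an arbitrary set of $m'$ of the last $M'$ records together with one of $\mu(y)$ prescribed sets of earlier records. The new state $(m',M')$ is determined by $y$ and the old state. Thus $y$ has probability

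$$p(y)=\mu(y)\binom{M'}{m'}\Big/\binom Mm. \tag{3-1}$$

Given all the outcomes, the prescribed sets that occur at the various steps and the part of the sample left after the last step are independent and uniformly distributed. Our task is therefore to generate the outcomes with the correct joint distribution. If a plan ends early, we pad it to $T$ steps with steps that have only one outcome. Such steps need no random draw and no correction.

### 3.1 The Correction

For a history $h$ of outcomes, let $p(y\mid h)$ be the correct probability of the next outcome. Let $q(y\mid h)$ be a *proposal* distribution on the same outcomes such that

$$\left|\frac{p(y\mid h)}{q(y\mid h)}-1\right|\le\frac1{8T}. \tag{3-2}$$

Let $P(h)$ and $Q(h)$ be the probabilities of $h$ under the two laws, and put $\Lambda(h)=P(h)/Q(h)$. Then $\Lambda(h)\le e^{1/8}<2$.

**LEMMA 1.** *Choose $J$ uniformly from $\{1,\dots,T\}$, and draw every outcome except the $J$th from $q$. At step $J$, with history $h$, draw $y$ and $y'$ independently from $q(\cdot\mid h)$. Let $L$ and $L'$ be random estimates of $\Lambda(hy)$ and $\Lambda(hy')$ that are unbiased given $J,h,y,y'$ and always have relative error at most $1/(8T)$. Keep $y$ with probability*

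$$\tfrac12\bigl(1+T(L-L')\bigr), \tag{3-3}$$

*and otherwise keep $y'$. Then the sequence of outcomes has distribution $P$.*

**PROOF.** Both $L/\Lambda(h)$ and $L'/\Lambda(h)$ lie between $(1-\frac1{8T})^2$ and $(1+\frac1{8T})^2$. Hence $|L-L'|\le\Lambda(h)/(2T)<1/T$, and (3-3) is a probability.

An outcome $y$ can be kept as either the first or the second candidate. Adding the two cases, we find that step $J$ produces $y$ with probability

$$q(y\mid h)\sum_{y'}q(y'\mid h)\bigl(1+T(\Lambda(hy)-\Lambda(hy'))\bigr)=q(y\mid h)\bigl(1+T(\Lambda(hy)-\Lambda(h))\bigr),$$

because $\sum_{y'}q(y'\mid h)\Lambda(hy')=\Lambda(h)$. Let $h_T$ be a complete sequence, with prefixes $h_0,h_1,\dots,h_T$. Since $\Lambda(h_0)=1$, its probability is

$$\frac1T\sum_{j=1}^TQ(h_T)\bigl(1+T(\Lambda(h_j)-\Lambda(h_{j-1}))\bigr)=Q(h_T)\Lambda(h_T)=P(h_T).\quad∎$$

### 3.2 Rounding Without Bias

The exact value of $\Lambda$ is too long to store, but Lemma 1 asks only for an unbiased estimate. A *float* is a number $a2^\nu$, where $a$ and $\nu$ are $O(w)$-bit integers. We write $\alpha\asymp\beta$ if $\alpha/\beta$ and $\beta/\alpha$ are both at most $N^{O(1)}$.

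To round a quotient $R/d$ of positive floats, find the integers $a$ and $\nu$ with $2^{3w-1}\le a<2^{3w}$ and $a2^\nu\le R/d<(a+1)2^\nu$. Take $V$ uniform on $[0,d)$, and return

$$(a+1)2^\nu\quad\text{if } V<R2^{-\nu}-ad,\qquad a2^\nu\quad\text{otherwise.} \tag{3-4}$$

The result has mean $R/d$ and relative error at most $2^{1-3w}$. Since $R2^{-\nu}$ and $ad$ are floats that are $\asymp d$, the threshold in (3-4) is a multiple of a power of two that is $\asymp d$.

If $d\le N$ is an integer, the integer part of $V$ is $\mathit{RANDOM}(d)$, and the test needs only $O(w)$ bits of the fractional part. We can thus multiply a float by a ratio of positive integers at most $N$, without bias, in constant time.

### 3.3 The Proposal

In each state, divide the outcomes into *cells* $C_1,\dots,C_r$, each a set of at most $N$ consecutive integers. Let $\pi_i>0$ be the correct probability of $C_i$, and let $F_i=\pi_1+\cdots+\pi_i$. We replace the $F_i$ by *cut points* $c_i$, with $c_0=0$ and $c_r=1$, that are computed deterministically from the state. The proposal chooses $C_i$ with probability $q_i=c_i-c_{i-1}$ and then chooses a uniform element of $C_i$.

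Put $\|c\|=\min\{c,1-c\}$ and $\delta=1/(32T)$. We require the following.

- **(P1)** The probabilities of two outcomes in the same cell have ratio at most $1+\delta$.
- **(P2)** For $0<i<r$, the number $\|c_i\|$ is a float, and $|c_i-F_i|\le\delta\min\{\pi_i,\pi_{i+1}\}$.
- **(P3)** For $0<i<r$, we have $\pi_i\asymp\|F_i\|\asymp\pi_{i+1}$.

By (P2), $|q_i/\pi_i-1|\le2\delta$. With (P1) this gives $|p/q-1|\le4\delta$, which is (3-2). Since $\min\{\pi_i,\pi_{i+1}\}\le\|F_i\|$, we also have

$$q_i\asymp\|c_i\|\asymp q_{i+1},\qquad 0<i<r. \tag{3-5}$$

We store a number $c\in[0,1]$ as $\|c\|$ and one further bit. The *search time* $\tau\ge1$ is a bound on the time needed for either of two tasks: computing a cut point, and finding the interval $[c_{i-1},c_i)$ that contains a given $u\in[0,1)$ for which $\|u\|$ is a float.

**LEMMA 2.** *Assume (P1)–(P3), and let $W>0$ be a float. We can draw $y$ from $q$ and round $W/q(y)$ as in (3-4), using a rounding variate independent of $y$, in time $O(\tau+w^{-1}\lg(1/q(y)))$.*

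**PROOF.** Assume $r\ge2$; if there is one cell, we need only the last two sentences of the proof, with an ordinary rounding. Let $U$ be uniform on $[0,1)$, with binary digits generated $w-1$ at a time, and let $i$ be such that $c_{i-1}\le U<c_i$.

Read the initial run of equal digits of $U$, keeping only its digit and its length. Cut off a run of zeros at length $\lceil\lg(1/q_1)\rceil$ and a run of ones at length $\lceil\lg(1/q_r)\rceil$. Let $\rho$ be the length read. We claim that $2^{-\rho}\asymp q_i$.

Suppose that $U<1/2$; the other case is symmetric. If $i=1$, then $U<q_1$, so $\rho$ is $\lg(1/q_1)$ rounded up or down. If $i>1$, then $U\ge c_1$, so the run is not cut off and $2^{-\rho-1}\le U<2^{-\rho}$. Moreover $\|c_{i-1}\|=c_{i-1}\le U<c_{i-1}+q_i$, so $U\asymp q_i$ by (3-5). This proves the claim.

Now read $Dw$ more digits, for a sufficiently large constant $D$, and let $u$ be the resulting truncation of $U$. Then $\|u\|$ is a float. By the claim and (3-5), both $c_{i-1}$ and $c_i$ are multiples of $2^{-\rho-Dw}$. Hence $u$ lies in the same interval as $U$, and a search finds $i$. The numbers $q_i$ and $u-c_{i-1}$ are $O(w)$-bit multiples of $2^{-\rho-Dw}$ and can be computed in constant time.

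Given $i$, the difference $V=U-c_{i-1}$ is uniform on $[0,q_i)$. We use it in (3-4) with $R=W|C_i|$ and $d=q_i$. The threshold is again a multiple of $2^{-\rho-Dw}$, so $u$ decides the test. One more roll chooses $y\in C_i$. The total time is $O(\tau+\rho/w)$, and $\rho\le\lg(1/q(y))+O(w)$. ∎

### 3.4 The Algorithm

If the history $h=y_1\cdots y_t$ ends in state $(m,M)$, then (3-1) gives

$$\Lambda(h)=\frac{\binom Mm}{\binom{N_0}n}\prod_{j\le t}\frac{\mu(y_j)}{q(y_j)}. \tag{3-6}$$

The algorithm maintains an estimate $W$ of the product. The binomial coefficients are needed only at step $J$.

**ALGORITHM E** (*Exact Correction*). This method generates the outcomes of a plan. Every multiplication by a ratio is rounded by (3-4).

- **E1.** [Initialize.] Set $W:=1$ and $J:=1+\mathit{RANDOM}(T)$. Perform Steps E2–E4 for $t=1,2,\dots$ until the plan ends.
- **E2.** [Draw.] Obtain $y$ and the rounded value of $W/q(y)$ by Lemma 2. Multiply this value by $\mu(y)$, one ratio at a time, to get $W_y$. If $t\ne J$, go to Step E4.
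- **E3.** [Correct.] Obtain a second candidate $y'$ and a weight $W_{y'}$ in the same way. Get $L$ by multiplying $W_y$ by $\binom{M'}{m'}/\binom{N_0}n$, one ratio at a time, where $(m',M')$ is the state to which $y$ leads. Get $L'$ likewise from $y'$. Keep $y$ with probability (3-3); otherwise set $y:=y'$.
- **E4.** [Advance.] Report $y$, set $W:=W_y$, and move to the new state. ∎

**LEMMA 3.** *Assume (P1)–(P3), and suppose that each $\mu(y)$ is given as a product of $O(n/T)$ ratios of positive integers at most $N$. Then Algorithm E generates the outcomes with exactly the correct joint distribution. It always takes $O(n+T\tau)$ time, and it uses $O(w)$ bits apart from the space used for searching.*

**PROOF.** Until the choice in Step E3, no rounding influences any outcome or candidate. Conditionally on $J,h,y,y'$, the normalized rounding variates $V/d$ are therefore independent and uniform. Each rounding has the correct mean given the earlier ones, so (3-6) shows that $L$ and $L'$ are unbiased.

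Each estimate results from $O(n)$ roundings. Its relative error is $O(n2^{-3w})$, which is at most $1/(8T)$. Thus Lemma 1 applies. The estimates are floats of order 1, so the choice (3-3) can be made with $O(w)$ fair bits.

The roundings take $O(n)$ time in all. Every possible history satisfies

$$Q(h)\ge \frac{P(h)}2\ge\frac1{2\binom{N_0}n}\ge2^{-nw-1}.$$

Hence the terms $w^{-1}\lg(1/q(y))$ in Lemma 2 sum to $O(n)$ along every execution. The same bound covers the one discarded candidate. Only $O(1)$ floats and integers are stored. ∎

## 4. ALGORITHM F (ONE RECORD PER STEP)

We now give a plan with constant search time. Fix $0<\varepsilon\le1$. We may assume that $n$ exceeds a constant depending on $\varepsilon$, since otherwise Algorithm C takes $O(n)$ time.

Let $T=n$. The plan ends when $m=0$ or $M\le4n$. In any other state, let $X$ be the number of the next selected record. The outcome is $x=\max\{X,2n\}$. If $x>2n$, record $x$ is selected and the new state is $(m-1,x-1)$. If $x=2n$, nothing is selected and the new state is $(m,2n)$. In both cases $\mu(x)=1$. The distribution function of the outcome is

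$$F(x)=x^{\underline m}/M^{\underline m},\qquad 2n\le x\le M.$$

**ALGORITHM F.** This method sequentially selects $n$ of $N_0$ records.

- **F1.** [Tabulate.] Build the tables described in Lemma 5.
- **F2.** [Skip.] Run Algorithm E on the plan above, selecting record $x$ whenever an outcome $x>2n$ is reported.
- **F3.** [Finish.] If $m>0$, complete the sample with Algorithm S. ∎

### Choosing the Cells

Choose $\ell$ with $2^{10}n^2\le2^\ell<2^{11}n^2$. A *grid point* is an integer $a2^\nu$ with $0<a<2^\ell$ and $\nu\ge0$. List the grid points in $[2n,M]$ and replace the largest by $M$. This gives $2n=x_1<\cdots<x_r=M$. Let $C_1=\{2n\}$ and $C_i=(x_{i-1},x_i]$ for $i\ge2$.

The cells are not stored, since the grid points next to a given number can be found in constant time. For $i\ge2$, the spacing of the grid gives

$$|C_i|\ge2^{-\ell}x_{i-1},\qquad\text{and either}\quad|C_i|=1\quad\text{or}\quad|C_i|\le2^{3-\ell}x_{i-1}. \tag{4-1}$$

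**LEMMA 4.** *These cells satisfy (P1) and (P3). Condition (P2) holds if each $c_i$, $0<i<r$, is a float that approximates $F(x_i)$ with relative error at most $\delta2^{-\ell-1}$.*

**PROOF.** For $2n<x<M$ we have $p(x+1)/p(x)=x/(x-m+1)\le1+2n/x$. By (4-1), the probabilities within a cell differ by a factor of at most $\exp(2^{4-\ell}n)\le\exp(1/(64n))\le1+\delta$. This is (P1).

For $i\ge2$, (4-1) and the inequality $x_{i-1}\ge2m$ give

$$1+2^{-\ell}\le\frac{F_i}{F_{i-1}}=\prod_{0\le k<m}\left(1+\frac{|C_i|}{x_{i-1}-k}\right)\le\exp\frac{2n|C_i|}{x_{i-1}}\le e.$$

Also $\pi_1=F_1$. Hence for $0<i<r$, both $\pi_i$ and $\pi_{i+1}$ lie in $[2^{-\ell-1}F_i,\,2F_i]$. So does $\|F_i\|$, because $\min\{\pi_i,\pi_{i+1}\}\le\|F_i\|\le F_i$. Both remaining assertions follow. ∎

**LEMMA 5.** *With tables of $O(n^\varepsilon)$ bits, built in $O(n)$ time, we can compute cut points satisfying (P2) and achieve $\tau=O(1)$.*

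**PROOF.** Define

$$A(s)=\int_0^1\ln(1-st)\,dt=-\sum_{k\ge1}\frac{s^k}{k(k+1)}.$$

The function $s\mapsto se^{-A(s)}$ is analytic, has derivative at least 1 on $[0,1)$, and increases there from 0 to $e$. The equation $I(se^{-A(s)})=e^{-A(s)}$ therefore defines a function $I\ge1$ that is analytic on a neighborhood of $[0,1]$.

We tabulate $\lg t$ on $[1,2]$, $2^t$ on $[0,1]$, $A$ on $[0,\frac12]$, and $I$ on $[0,1]$. By Lemma 7 in the Appendix, each can then be evaluated in constant time with error $O(n^{-6})$. We also store $1/\ln2$ to this accuracy. Since the exponent of a float is handled exactly, we can take the base-2 logarithm of any positive float with absolute error $O(n^{-6})$. Likewise we can compute $2^t$ with relative error $O(n^{-6})$.

*Cut points.* Put $s=m/x$ and $\sigma(z)=1/(12z)-1/(360z^3)$. For integers $x\ge2n$, Stirling's formula applied to $x!$ and $(x-m)!$ gives

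$$\ln x^{\underline m}=m\ln x+mA(s)-\tfrac12\ln(1-s)+\sigma(x)-\sigma(x-m)+O(n^{-5}).$$

Working in base 2, we obtain $\lg x^{\underline m}$ with error $O(n^{-5})$ in constant time. This gives $F(x_i)$ with relative error $O(n^{-5})$. Lemma 4 requires only an error of order $n^{-3}$.

*Searching.* First test whether $u<c_1$ or $u\ge c_{r-1}$. If neither holds, then $u\in[c_{i-1},c_i)$ for some $1<i<r$. Extend $F$ to real $x\ge m$, where it is increasing, and put $x_0=2n-1$. By (P2), and because $F(x_0)\le(1-\frac1{2n})F_1$, we have $F(x_{i-2})<u<F(x_{i+1})$. So the solution $\xi$ of $F(\xi)=u$ satisfies $x_{i-2}<\xi<x_{i+1}$.

It remains to approximate $\xi$. Let

$$v=(uM^{\underline m})^{1/m}=(\xi^{\underline m})^{1/m},\qquad \psi(x)=\exp\left(\frac1m\int_{x-m}^x\ln t\,dt\right)=xe^{A(m/x)}.$$

Comparing the sum $\sum_{k<m}\ln(\xi-k)$ with integrals gives $\psi(\xi)\le v\le\psi(\xi+1)$. Also $v\ge\xi-m+1>m$. By the definition of $I$,

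$$v\,I(m/v)=\psi^{-1}(v)\in[\xi,\xi+1].$$

We can compute the left side in constant time with relative error $O(n^{-5})$. The result is within $1+O(2^{-\ell}\xi)$ of $\xi$, so by (4-1) it is within $O(1)$ cells of $C_i$. Comparing $u$ with the neighboring cut points finds $C_i$. ∎

## 5. ALGORITHM G (REMOVING THE TABLES)

If $n\le w^5$ and $\varepsilon=1/5$, the tables of Algorithm F fit in $O(1)$ words. For larger samples we locate every $K$th selected record, where

$$K=w^5,$$

and let Algorithm F fill in the others. A step can now afford $O(K)$ time, which is enough to compute cut points without tables.

The plan has $T=\lfloor n/K\rfloor$ steps. In state $(m,M)$, the outcome $x$ is the number of the $K$th record selected from this point on. Thus $m-K+1\le x\le M-K+1$. The new state is $(m-K,x-1)$, and $\mu(x)=\binom{M-x}{K-1}$ is a product of $K-1$ ratios. Every outcome forms its own cell, so (P1) holds.

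**ALGORITHM G** (*Groups*). This method sequentially selects $n$ of $N$ records. Initially $(m,M)=(n,N)$. All calls of Algorithm F use $\varepsilon=1/5$ and fresh rolls.

- **G1.** [Few records left?] If $m<K$, complete the sample with Algorithm F and terminate.
- **G2.** [Locate the $K$th record.] Run Algorithm E on the plan above until it reports its next outcome $x$.
- **G3.** [Fill in.] Select $K-1$ of the records $M,\dots,x+1$ with Algorithm F, and then select record $x$. Set $(m,M):=(m-K,x-1)$ and return to Step G1. ∎

**LEMMA 6.** *This plan satisfies (P3). Using $O(w)$ bits, we can compute cut points satisfying (P2) and achieve $\tau=O(K)$.*

**PROOF.** Fix $x$ with $m-K+1\le x\le M-K$, and consider the cut point between the outcomes $x$ and $x+1$. The probability that exactly $j$ selected records have numbers greater than $x$ is

$$g_j=\binom{M-x}j\binom x{m-j}\Big/\binom Mm.$$

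The value to be approximated is $F=\sum_{j<K}g_j$. Both $g_{K-1}$ and $g_K$ are positive, and

$$p(x)=\frac{m-K+1}x\,g_{K-1},\qquad p(x+1)=\frac K{M-x}\,g_K. \tag{5-1}$$

Where $g_j>0$, put

$$\theta_j=\frac{g_{j+1}}{g_j}=\frac{(M-x-j)(m-j)}{(j+1)(x-m+j+1)}.$$

Then $(j+1)\theta_j$ is nonincreasing in $j$, and $N^{-2}\le\theta_{K-1}\le N^2$. Let $g^*=\min\{g_{K-1},g_K\}$. There are two cases.

If $\theta_{K-1}\le1$, then $g^*=g_K$ and $\theta_j\le K/(j+1)$ for $j\ge K$. The terms of the tail $1-F=g_K+g_{K+1}+\cdots$ are nonincreasing, and for $t\le K$,

$$g_{K+t}\le g^*\prod_{k=1}^t(1+k/K)^{-1}\le g^*2^{-t^2/(2K)}.$$

If $\theta_{K-1}>1$, then $g^*=g_{K-1}$ and $\theta_j\ge K/(j+1)$ for $j<K$. The terms of the tail $F=g_{K-1}+g_{K-2}+\cdots$ are nonincreasing, and for $t\le K$,

$$g_{K-1-t}\le g^*\prod_{k=1}^t(1-k/K)\le g^*2^{-t^2/(2K)}.$$

In either case the chosen tail has at most $N$ nonzero terms, so $g^*\le\|F\|\le Ng^*$. By (5-1), both $p(x)$ and $p(x+1)$ lie in $[g^*/N,\,N^2g^*]$. This proves (P3). It also shows that an error of $2^{-3w}g^*\le\delta g^*/N$ in $F$ is small enough for (P2).

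Sum the first $4w^3$ terms of the chosen tail. Since $(4w^3)^2/(2K)=8w$, the omitted terms total at most $N2^{-8w}g^*$. The first term $g^*$ is a ratio of products of factorials. Lemma 8 in the Appendix computes it with relative error $2^{-6w}$ in $O(w^4)$ time. Each further term follows in constant time from the formula for $\theta_j$.

With sufficiently long $O(w)$-bit mantissas, the computed sum has relative error at most $2^{-5w}$, and hence absolute error at most $N2^{-5w}g^*$. The two errors together are below $2^{-3w}g^*$. We take this float as $1-c$ in the first case and as $c$ in the second.

Thus one cut point costs $O(w^4)$ time. By (P2) the cut points are increasing, so a binary search needs $O(w)$ of them, and $\tau=O(w^5)$. ∎

## 6. ANALYSIS

### 6.1 Worst-Case Time and Space

**THEOREM 1.** *In the model of Section 2, for fixed $0<\varepsilon\le1$ and $1\le n\le N_0\le N$, Algorithm F produces an exactly uniform sample of $n$ of $N_0$ records in file order. Every execution takes $O(n)$ time and uses $O(\log N+n^\varepsilon)$ bits.*

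**PROOF.** By Lemmas 4 and 5, Lemma 3 applies with $T=n$ and $\tau=O(1)$. So Step F2 generates the outcomes exactly in $O(n)$ time. Given the outcomes, the rest of the sample must be uniform, and Algorithm S makes it so. Step F3 takes $O(n)$ time because $M\le4n$. Lemma 5 bounds the time and space for Step F1. ∎

**THEOREM 2.** *In the model of Section 2, for all $1\le n\le N$, Algorithm G produces an exactly uniform sample of $n$ of $N$ records in file order. Every execution takes $O(n)$ time and uses $O(\log N)$ bits.*

**PROOF.** If $n<K$, this is Theorem 1, since $K^{1/5}=w$. Otherwise, by Lemma 6, Lemma 3 applies with $T=\lfloor n/K\rfloor$ and $\tau=O(K)$. The executions of Step G2 therefore take $O(n)$ time in total and generate every $K$th selected record with the correct joint distribution.

Given these records, the remaining parts of a uniform sample are independent uniform samples of the intervals that they delimit. By Theorem 1, the calls of Algorithm F generate those parts exactly. There are at most $T+1$ calls, each taking $O(K)$ time and $O(w)$ bits. Only one call is active at a time, and the suspended run of Algorithm E occupies $O(w)$ further bits. ∎

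### 6.2 Lower Bounds

The time in Theorem 2 is optimal, since $n$ records must be reported. For sparse samples, much less output already forces the same cost.

**THEOREM 3.** *Let $1\le k\le n<N$. Suppose that an algorithm generates the position of the $k$th record of a uniform sample exactly, using at most $t$ rolls of fair dice with at most $N$ faces. Then*

$$t\ge\max\{k,\;n-k+1\}\,\frac{\log(N/n)}{\log N}.$$

*If $N$ is prime, then no algorithm that uses a bounded number of rolls of dice with fewer than $N$ faces generates an exactly uniform sample.*

**PROOF.** Every possible execution has probability at least $N^{-t}$, and hence so does every possible output. The $k$th selected record takes its earliest possible position exactly when the first $k$ records of the file are all selected. This has positive probability at most $(n/N)^k$. In the same way, its latest possible position has positive probability at most $(n/N)^{n-k+1}$. The first assertion follows.

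For the second, the probability of any event is a finite sum of products of reciprocals of integers less than $N$. Its denominator is therefore prime to $N$. But the first record of the file must be selected with probability $n/N$. ∎

Vitter [19, Section 8] asked whether the $k$th record can be generated in constant average time. Theorems 2 and 3 settle the worst-case version of that question in our model for $N\ge n^{1+\varepsilon}$, with $\varepsilon>0$ fixed. The cost is $\Theta(n)$ for every $k$, the same order as for the whole sample.

## 7. CONCLUSIONS AND FUTURE WORK

With fair dice and integer operations, exact sequential sampling can be done in linear worst-case time and constant space. No rejection loop and no real arithmetic are needed. Lemma 1 is not specific to subsets: it applies to any sequential process whose transition probabilities can be approximated as in (3-2) and whose likelihood ratio has a sufficiently accurate unbiased estimate.

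Our result is asymptotic. We have not implemented Algorithm G, and its constants are too large for it to compete with Algorithm D when round-off is tolerable. A short algorithm with the same guarantees would be of interest.

The time bound also applies to the sample as a whole, since Step E3 causes a pause of order $n$. Theorem 3 shows that for sparse samples some executions must make such a pause before the first record. It does not rule out constant delay between records after $O(n)$ preprocessing, and we do not know whether that is possible in constant space. Sorted sampling with replacement is another natural problem to which the correction might apply.

## APPENDIX

**LEMMA 7.** *Let $f$ be one of the four functions tabulated in Lemma 5, and fix $0<\varepsilon\le1$. In $O(n)$ time and $O(n^\varepsilon)$ bits of space, we can build a table from which $f$ is evaluated with error $O(n^{-6})$ in constant time.*

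**PROOF.** Let $\eta$ be a power of two of order $n^{-\varepsilon/2}$. Store the values of $f$ at the multiples of $\eta$ in its interval, with error at most $n^{-6}$. The table has $O(n^{\varepsilon/2}\log n)$ bits.

Each entry can be computed in $(\log n)^{O(1)}$ time and $O(\log n)$ bits from geometrically convergent series. For $I$, we also solve $se^{-A(s)}=t$ by bisection on $[0,\frac34]$. This interval suffices because the left side exceeds 1 at $s=\frac34$.

To evaluate $f$, interpolate through $d=\lceil12/\varepsilon\rceil$ consecutive entries around the argument. The $d$th derivative of $f$ is bounded, so the interpolation error is $O(\eta^d)=O(n^{-6})$. Since $d$ is constant, errors in the entries and in the argument are magnified by only a constant factor. ∎

**LEMMA 8.** *For any constant $D$ and any integer $0\le z\le N$, a float approximating $z!$ with relative error at most $2^{-Dw}$ can be computed in $O(w^4)$ time and $O(w)$ bits.*

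**PROOF.** If $z\le w^2$, multiply the factors using floats. Otherwise use Stirling's series

$$\ln z!=(z+\tfrac12)\ln z-z+\tfrac12\ln2\pi+\sum_{k=1}^s\frac{B_{2k}}{2k(2k-1)z^{2k-1}}+R_s,$$

where the $B_{2k}$ are the Bernoulli numbers and $|R_s|$ is at most the absolute value of the first omitted term [15, §5.11]. Take $s=\lceil Dw/\lg w\rceil$, so that $2s\le w$ for large $N$. Since $|B_{2k}|\le(2k)!$,

$$|R_s|\le(2s)!/z^{2s+1}\le w^{-2s}\le2^{-2Dw}.$$

Compute each Bernoulli number when it is needed from the formula [15, §24.6]

$$B_k=\sum_{j=0}^k\frac1{j+1}\sum_{i=0}^j(-1)^i\binom ji\,i^k.$$

Over the common denominator $(k+1)!$, all the integers involved have $O(s\log s)=O(w)$ bits. The total time is $O(s^4)$. Apply the negative powers of $z$ by repeated division, keeping $O(w)$ fractional bits. The logarithms, $\pi$, and the final exponential each require $O(w)$ terms of a standard series after the binary exponent has been split off. ∎
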